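# The Price of Learning in a Free Formation: Optimal Regret Rates for Noisy Discrete-Time Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance-based control fixes the shape of a formation and leaves its location free. Agents that learn unknown forces online therefore keep entering regions without data. We determine what this costs for discrete-time double integrators in $\mathbb R^d$, $d\in\{2,3\}$, with Gaussian force noise, equal damping gains and edge potentials of quadratic growth. Regret is the expected squared error of the force compensation, summed over $T$ steps. Suppose that the forces are samples of a known Matérn-type Gaussian process with smoothness $\nu$ and $D$ inputs. Then compensation by the posterior mean has regret of order $T/(\log T)^{2\nu/(2\nu+D)}$ in the plane and of order $T$ in space. The optimal order over all controllers, including centralized ones, is $T^{1-1/\alpha}$ with $\alpha=1+D/(2\nu)+d/2$. The same order is minimax over Hölder balls of smoothness $\nu$. In both settings it is attained by a decentralized law in which one agent adds a slowly loosening tether, tuned to $\nu$ and with a sufficiently large gain.

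## 1 Introduction

Teams of ground and aerial robots often have to hold a prescribed shape. Distance-based controllers do so by following the gradient of an edge potential, and rigidity theory tells when the distances determine the shape [2], [3].

These controllers presume known dynamics. Beckers, Hirche and Colombo [1] proposed that each agent learn its unknown dynamics online with a Gaussian process (GP) and subtract the posterior mean from its input; see [4] for flocking. Their bound on the formation error is stated on a compact set and for finitely many data, and it shrinks as the model improves. This leaves a basic question. If learning goes on, does the team approach the performance it would have with a perfect model, and how fast can any controller get there?

The closest answers concern systems that are held near a point or a bounded reference. Lederer, Umlauft and Hirche [5] obtain arbitrarily small tracking errors by episodic GP learning on a compact set. Boffi, Tu and Slotine prove regret bounds for parametric uncertainty around a stable equilibrium [6], and convergence of kernel-based adaptive control when a bounded error implies a bounded state [7]. Bounds based on the maximal information gain [8], [9] give no sublinear rate for Matérn or squared exponential kernels on an unbounded domain, where this gain is linear in time.

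A formation is not held anywhere. Its objective is invariant under translations, and small perturbations can carry it arbitrarily far [10]. It can remain where it has data only by deviating from the law that it is supposed to follow.

This article determines the resulting trade-off up to constant factors. We use a discrete-time version of the model of [1] with equal damping gains, potentials continued quadratically at large distances, and Gaussian noise acting on the agents. For dynamics with smoothness $\nu$ and $D$ inputs, put

$$
\theta=\frac{2\nu}{2\nu+D},\qquad \gamma=1-\theta,\qquad \alpha=\frac1\theta+\frac d2 .
$$

The results are as follows.

1. If the dynamics are drawn from the agents' Matérn-type prior, the posterior-mean law has regret of order $T/(\log T)^\theta$ for $d=2$ and of order $T$ for $d=3$ (Theorem 1). Thus a spatial formation does not approach perfect-model performance, even with the correct prior and unlimited memory.
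2. Every controller has regret at least of order $T^{1-1/\alpha}$, both under this prior and in the worst case over a Hölder ball (Theorem 2). The rate $T^{1-\theta}$ of learning on a compact set is therefore unattainable.
3. A decentralized law, tuned to $\nu$ and with a sufficiently large gain, attains $T^{1-1/\alpha}$ in both settings (Theorem 3).

I know of no earlier matching regret bounds for learning-based formation control. The mechanisms have precedents elsewhere. Recurrence governs nonparametric estimation from uncontrolled time series [11]. The balance between confinement and visited volume underlies the Wiener sausage asymptotics of Donsker and Varadhan [12], and the exponent $1-1/\alpha$ also occurs in the parabolic Anderson model [13]. The proofs below do not use these results.

Section 2 recalls GP models and rigid formations. Section 3 introduces the system and bounds the model error. Section 4 proves the three theorems, and Section 5 evaluates the rates for two formations.

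**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and a bar denotes the average over agents. Positive constants $c,C$ may change between lines. They may depend on the system, its initial state, the kernel and the function class, but not on $T$ or the controller. We write $a_T\asymp b_T$ if $cb_T\le a_T\le Cb_T$ for all large $T$.

## 2 Background and Definitions

### 2.1 Gaussian process models

Let $k$ be a kernel on $\mathbb R^D$, and let $\|\cdot\|_k$ be the norm of its reproducing kernel Hilbert space (RKHS). Consider inputs $x_0,\dots,x_{t-1}$ with Gram matrix $K$, outputs $y$ and noise variance $\sigma^2>0$. With $A=K+\sigma^2I$ and $\mathbf k(x)=(k(x,x_j))_j$, the posterior mean and variance are

$$
\mu(x)=\mathbf k(x)^\top A^{-1}y,\qquad s^2(x)=k(x,x)-\mathbf k(x)^\top A^{-1}\mathbf k(x).
$$

We use the following standard identities [14], [15], in which $g$ ranges over the RKHS and $a\in\mathbb R^t$:

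$$
s^2(x)=\max_{g\ne0}\frac{g(x)^2}{\|g\|_k^2+\sigma^{-2}\sum_jg(x_j)^2},\qquad
a^\top A^{-1}a=\min_g\Big\{\|g\|_k^2+\sigma^{-2}\sum_j(a_j-g(x_j))^2\Big\}. \tag{1}
$$

Let $\pi_j(a)$ and $s_j^2$ be the posterior mean and variance at $x_j$ computed from $(x_l,a_l)_{l<j}$. The Cholesky factorization of $A$ gives

$$
\det(\sigma^{-2}A)=\prod_j\Big(1+\frac{s_j^2}{\sigma^2}\Big),\qquad
a^\top A^{-1}a=\sum_j\frac{(a_j-\pi_j(a))^2}{\sigma^2+s_j^2}. \tag{2}
$$

We call $k$ of *Matérn type* with smoothness $\nu>0$ if it is stationary and its spectral density $\hat k(\omega)$ lies between two positive multiples of $(1+\|\omega\|)^{-2\nu-D}$. Its RKHS is then the Sobolev space $H^{\nu+D/2}(\mathbb R^D)$, with an equivalent norm.

For $F>0$ and $l=\lceil\nu\rceil-1$, the *Hölder ball* $\mathcal C^\nu(F)$ consists of the functions on $\mathbb R^D$ whose derivatives of orders $0,\dots,l$ are bounded by $F$ and whose derivatives of order $l$ are $(\nu-l)$-Hölder with constant $F$.

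### 2.2 Rigid formations

Consider $n\ge2$ agents with positions $p_i\in\mathbb R^d$, $d\in\{2,3\}$, and an undirected graph $\mathbb G$ with desired edge lengths $d_{ij}$. The edge errors are $e_{ij}=\|p_i-p_j\|^2-d_{ij}^2$, and $R=\frac12\partial e/\partial p$ is the rigidity matrix. The usual potential $\frac14\|e\|^2$ has gradient $R^\top e$. Near a minimally and infinitesimally rigid shape, $R$ has full row rank [3], so $\|R^\top e\|$ is comparable to $\|e\|$.

Cubic forces destabilize a sampled loop at large distances. We therefore fix any $d_*>\max d_{ij}$ and put

$$
U(p)=\sum_{ij\in\mathbb G}U_{ij}(\|p_i-p_j\|).
$$

Here $U_{ij}(s)=\frac14(s^2-d_{ij}^2)^2$ for $s\le d_*$, continued beyond $d_*$ by its second-order Taylor polynomial. Then $U\ge0$ is translation invariant and $C^2$, and $\Lambda=\sup\|\nabla^2U\|$ is finite. Moreover,

$$
\nabla U(p)-(\mathcal L\otimes I_d)p\quad\text{is bounded}, \tag{3}
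$$

where $\mathcal L$ is the graph Laplacian with the positive weights $U_{ij}''(d_*)$. Scaling $p$ to infinity in (3) shows that $\|\mathcal L\|\le\Lambda$.

## 3 Modeling a free formation with Gaussian Processes

The agents start from a fixed state and evolve with sampling period $h$:

$$
v_{i,t+1}=v_{i,t}+h\big(u_{i,t}+f_i(q_{i,t})+w_{i,t}\big),\qquad p_{i,t+1}=p_{i,t}+hv_{i,t+1}. \tag{4}
$$

The argument of the unknown function $f_i:\mathbb R^D\to\mathbb R^d$ is either $q_i=(p_i,v_i)$, with $D=2d$ as in [1], or $q_i=p_i$, with $D=d$. The $w_{i,t}\sim\mathcal N(0,\sigma^2I_d)$ are independent of each other and of $f$. Symbols without an agent index are stacked vectors.

Each agent records the data

$$
y_{i,t}=(v_{i,t+1}-v_{i,t})/h-u_{i,t}=f_i(q_{i,t})+w_{i,t}.
$$

In [1] the noise affects only the data. Here it acts on the agents, since exact state measurements would otherwise reveal $f_i(q_{i,t})$ without error.

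Let $\mathcal F_t$ be generated by all states up to time $t$ and an independent random seed. A *controller* is any rule that computes $u_t$ from this information. It can always be written as

$$
u_t=-\kappa v_t-\nabla U(p_t)-\hat f_t \tag{5}
$$

with a fixed damping gain $\kappa$ and an $\mathcal F_t$-measurable compensation $\hat f_t$. The *perfect-model law* uses $f(q_t)$ in place of $\hat f_t$. We define the residual and the *regret* by

$$
\rho_t=f(q_t)-\hat f_t,\qquad J_T=\mathbb E\sum_{t<T}\|\rho_t\|^2 .
$$

**Assumption 1.** The graph is connected, $\sigma>0$, $0<h\kappa<1$ and $h^2\Lambda\le1$.

**Assumption 2.** The kernel $k$ is of Matérn type with smoothness $\nu$, and one of the following holds.

- **(B)** Bayesian setting: the $nd$ components of $f$ are independent samples of $\mathcal{GP}(0,k)$. Expectations include the draw of $f$.
- **(W)** Worst-case setting: the components of $f$ are fixed elements of $\mathcal C^\nu(F)$.

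Both assumptions are in force below. Let $\mu_{i,t}\in\mathbb R^d$ and $s_{i,t}^2$ be the componentwise posterior mean and variance at $q_{i,t}$, computed from the agent's own data $(q_{i,j},y_{i,j})_{j<t}$. The *model error* is $r_t=f(q_t)-\mu_t$. We write $\beta=1-h\kappa$.

The first lemma justifies the name regret. Its additional gain condition is not needed elsewhere.

**Lemma 1.** Let $\kappa^2>3\Lambda$. There are functions $\Phi\ge0$ and $\Theta$, with $|\Theta(p,v)-\kappa^2\|v\|^2|\le3\Lambda\|v\|^2$, such that every controller, even one that knows $f$, satisfies

$$
\mathbb E\Big[\Phi(p_T,v_T)+\sum_{t<T}\Big(\|\nabla U(p_t)\|^2+\Theta(p_t,v_t)+\beta\|u_t+f(q_t)\|^2\Big)\Big]=\Phi(p_0,v_0)+ndh\kappa\sigma^2T+J_T .
$$

*Proof:* With $p^-=p-hv$, define

$$
\begin{aligned}
\Phi&=h^{-1}\big(\kappa\|v\|^2+2v^\top\nabla U(p^-)+2\kappa U(p^-)\big),\\
\Theta&=\kappa^2\|v\|^2-\tfrac2hv^\top\big(\nabla U(p)-\nabla U(p^-)\big)+\tfrac{2\kappa}h\big(U(p^-)-U(p)+hv^\top\nabla U(p)\big).
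\end{aligned}
$$

Taylor's theorem gives the bound on $\Theta$, and $\|\nabla U\|^2\le2\Lambda U$ gives $\Phi\ge0$. Put $a=u_t+f(q_t)$. Since $p_{t+1}^-=p_t$, the increment of $\Phi$, averaged over $w_t$, is

$$
2a^\top(\kappa v+\nabla U(p))+h\kappa\|a\|^2+ndh\kappa\sigma^2+\tfrac2hv^\top\big(\nabla U(p)-\nabla U(p^-)\big)+\tfrac{2\kappa}h\big(U(p)-U(p^-)\big).
$$

Adding the stage cost yields $\|a+\kappa v+\nabla U(p)\|^2+ndh\kappa\sigma^2=\|\rho_t\|^2+ndh\kappa\sigma^2$. Now sum over $t$. If $J_T=\infty$, both sides are infinite, because the stage cost is at least $c\|\rho_t\|^2$. $\square$

Thus the perfect-model law is optimal for a cost on shape error, velocity and acceleration, and $J_T$ is exactly the excess cost.

Next we separate the free translation from the other motions. Put

$$
z_t=\bar p_t+\frac\beta\kappa\bar v_t,\qquad \Delta_t=\max_i\big(\|p_{i,t}-z_t\|+\|v_{i,t}\|\big),\qquad \eta=\frac h{n\kappa}.
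$$

**Lemma 2.** (i) There is $\lambda\in(0,1)$ such that, for every controller,

$$
z_{t+1}=z_t+\eta\sum_i(\rho_{i,t}+w_{i,t}),\qquad \Delta_t\le C+C\sum_{j<t}\lambda^{t-j}\|\rho_j+w_j\|. \tag{6}
$$

(ii) If the perfect-model law is run for $j\ge2$ steps from any state, then the resulting $q_1$ has a density bounded by $Cj^{-d/2}$, uniformly in that state.

*Proof:* The closed loop is $v_{t+1}=\beta v_t-h\nabla U(p_t)+h(\rho_t+w_t)$. Translation invariance gives $\bar v_{t+1}=\beta\bar v_t+h(\bar\rho_t+\bar w_t)$, and the recursion for $z_t$ follows.

By (3), the deviations $(p_i-\bar p,v_i-\bar v)$ obey a linear system with a bounded perturbation. An eigenvalue $l\in(0,\Lambda]$ of $\mathcal L$ contributes a $2\times2$ block with determinant $\beta$ and trace $1+\beta-h^2l$. This block is Schur stable by Assumption 1, which proves (i).

For $\rho=0$, the deviations are driven only by the variables $w_{i,t}-\bar w_t$, and the averages only by $\bar w_t$. These two Gaussian families are independent. It therefore suffices to bound the density of the averages.

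Each coordinate of $\bar p$ is Gaussian with variance at least $cj$, which settles $D=d$. Each coordinate pair of $(z,\bar v)$ is Gaussian with covariance determinant proportional to

$$
j\sum_{l<j}\beta^{2l}-\Big(\sum_{l<j}\beta^l\Big)^2=\sum_{l<l'<j}(\beta^l-\beta^{l'})^2\ge(j-1)(1-\beta)^2 .
$$

The $d$ pairs are independent, and $(z,\bar v)\mapsto(\bar p,\bar v)$ preserves volume. This settles $D=2d$. $\square$

The model error depends on how widely the data are spread. For a finite list of inputs, let $N(Q)$ count those in the unit lattice cube $Q\subset\mathbb R^D$, and define

$$
H=\sum_QN(Q)^\gamma .
$$

Removing one input lowers $H$ by at most one. For any positive weights $W(Q)$, Hölder's inequality gives

$$
H\le\Big(\sum_QN(Q)W(Q)\Big)^\gamma\Big(\sum_{N(Q)>0}W(Q)^{-\gamma/\theta}\Big)^\theta. \tag{7}
$$

The next estimates are of a known type [8], [16], [17]. We prove them because we need them on all of $\mathbb R^D$ and without logarithmic factors.

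**Lemma 3.** For every finite list of inputs $(x_j)$:

(i) $\log\det(\sigma^{-2}A)\le CH$.

(ii) If $g\in\mathcal C^\nu(F)$ and $\mathbf g=(g(x_j))_j$, then $\mathbf g^\top A^{-1}\mathbf g\le CH$.

(iii) For each $m\ge1$ there is a function $\varphi_m:\mathbb R^D\to[0,1]$, independent of the inputs, such that

$$
\int\varphi_m\le Cm^{1-1/\theta},\qquad s^2(x)\ge\frac c{m+\sum_j\varphi_m(x-x_j)}\quad\text{for all }x .
$$

*Proof:* (i) By Fischer's determinant inequality, it suffices to treat $N$ inputs in one cube. Fix an integer $l>\nu$, and let $M\ge1$ be an integer. Interpolate the GP at a point of the cube from a neighboring block of $l^D$ points of $M^{-1}\mathbb Z^D$, using tensor Lagrange interpolation. The weights are bounded and reproduce polynomials of degree less than $l$. Hence the error variance is at most

$$
C\int\min\{1,\|\omega\|/M\}^{2l}\,\hat k(\omega)\,d\omega\le CM^{-2\nu}.
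$$

Condition on the at most $CM^D$ lattice values involved. This splits $K$ into two positive semidefinite matrices, one of rank at most $CM^D$ and one of trace at most $CNM^{-2\nu}$. By Weyl's inequality, the $j$th largest eigenvalue of $K$ is at most $CNj^{-1-2\nu/D}=CNj^{-1/\gamma}$. Consequently,

$$
\log\det(\sigma^{-2}A)\le\int_0^\infty\log(1+CNs^{-1/\gamma})\,ds\le CN^\gamma .
$$

(ii) Take a smooth partition of unity $(\zeta_Q)$ consisting of lattice translates of a compactly supported function. Let $N^+(Q)$ count the inputs within distance one of the support of $\zeta_Q$. If $N^+(Q)=0$, set $g_Q=0$. Otherwise, let $g_Q$ be the mollification of $\zeta_Qg$ at scale $\varepsilon_Q=N^+(Q)^{-1/(2\nu+D)}$. We use a smooth mollifier supported in the unit ball whose moments of orders $1,\dots,\lceil\nu\rceil$ vanish. Taylor's theorem gives

$$
\|g_Q-\zeta_Qg\|_\infty\le C\varepsilon_Q^\nu,\qquad \|g_Q\|_{H^l}\le C_l\,\varepsilon_Q^{\nu-l}\quad\text{for integers }l\ge\nu .
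$$

Since $D\ge2$, we have $\lfloor\nu+D/2\rfloor\ge\nu$. Interpolation between consecutive integer orders therefore yields $\|g_Q\|_k^2\le C\varepsilon_Q^{-D}$.

The supports have bounded overlap, so the Sobolev–Slobodeckij form of the norm gives $\|\sum g_Q\|_k^2\le C\sum\|g_Q\|_k^2$. Inserting $\sum g_Q$ into (1), we obtain

$$
\mathbf g^\top A^{-1}\mathbf g\le C\sum_{N^+(Q)>0}\big(\varepsilon_Q^{-D}+N^+(Q)\varepsilon_Q^{2\nu}\big)\le C\sum_QN^+(Q)^\gamma\le CH .
$$

(iii) Let $\varepsilon=m^{-1/(2\nu)}$ and $g(x)=\exp(-\|x\|^2/\varepsilon^2)$. Scaling gives $\|g\|_k^2\le Cm$ and $\int g^2=C\varepsilon^D=Cm^{1-1/\theta}$. Insert a translate of $g$ into (1) and put $\varphi_m=g^2$. $\square$

Write $H_i$ for the value of $H$ on the inputs $(q_{i,t})_{t<T}$.

**Lemma 4.** For every controller:

(i) In setting (B), given $\mathcal F_t$, the components of $f$ are independent GPs with the usual posterior distributions. In particular, the vectors $r_{i,t}+w_{i,t}$ are conditionally independent with laws $\mathcal N(0,(\sigma^2+s_{i,t}^2)I_d)$.

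(ii) In both settings, $\mathbb E\sum_{t<T}\|r_t\|^2\le C\sum_i\mathbb EH_i$.

*Proof:* Part (i) is the innovations property [18]; compare [19] for GP trajectories. It follows by induction. Indeed, $q_t$ is $\mathcal F_t$-measurable, and $\mathcal F_{t+1}$ adds exactly the linear Gaussian observation $y_t$.

The posterior variances are bounded, so (2) and Lemma 3(i) give $\sum_ts_{i,t}^2\le CH_i$. This proves (ii) in setting (B).

In setting (W), fix one scalar component, and let $\mathbf g$ and $\mathbf w$ collect its values and noises. The noise $w_t$ is centered and independent of the past, so (2) gives

$$
\mathbb E(\mathbf g+\mathbf w)^\top A^{-1}(\mathbf g+\mathbf w)=\mathbb E\sum_t\frac{r_t^2+\sigma^2}{\sigma^2+s_t^2},\qquad
\mathbb E(\mathbf g-\mathbf w)^\top A^{-1}(\mathbf g-\mathbf w)\ge\mathbb E\sum_t\frac{\sigma^2}{\sigma^2+s_t^2}.
$$

Because $A\succeq\sigma^2I$, the two left-hand sides add up to at most $2\mathbb E\,\mathbf g^\top A^{-1}\mathbf g+2T$. Thus

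$$
\mathbb E\sum_t\frac{r_t^2}{\sigma^2+s_t^2}\le2\mathbb E\,\mathbf g^\top A^{-1}\mathbf g+2\mathbb E\sum_t\frac{s_t^2}{\sigma^2+s_t^2},
$$

and Lemma 3 completes the proof. $\square$

## 4 Limits and optimal rates of learning formation control

### 4.1 Compensation by the posterior mean

We first consider the law of [1], with learning continued at every step.

**Theorem 1.** Let Assumptions 1 and 2(B) hold, and use $\hat f_t=\mu_t$ in (5). Then

$$
J_T\asymp\frac T{(\log T)^\theta}\quad\text{if }d=2,\qquad\qquad J_T\asymp T\quad\text{if }d=3 .
$$

*Proof:* **Step 1: the center follows a Brownian path.** By (6) and Lemma 4(i), every moment of $\Delta_t$ is bounded uniformly in $t$. Given $\mathcal F_t$, the increment $z_{t+1}-z_t$ has law $\mathcal N(0,a_tI_d)$, where

$$
a_t=\eta^2\sum_i(\sigma^2+s_{i,t}^2)\in[a_-,a_+]
$$

for two positive constants $a_\pm$.

Fill in each step with a conditionally independent Brownian bridge of duration $a_t$. By Lévy's characterization, this produces a Brownian motion $B$ with $z_t=B(\tau_t)$, where $\tau_t=\sum_{j<t}a_j$. Moreover, $B(\tau_t+\cdot)-z_t$ is a standard Brownian motion independent of $\mathcal F_t$.

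Put $\Gamma=\log T$ for $d=2$ and $\Gamma=1$ for $d=3$. After time $\tau_t$, the path stays within distance one of $z_t$ for a duration $a_-$ with a fixed positive probability. These time intervals are disjoint. Comparing with the occupation time of $B$, we get, for every fixed $C_0$ and all $x\in\mathbb R^d$,

$$
\sum_{j<t<T}\mathrm P(\|z_t-x\|\le C_0\mid\mathcal F_j)\le C\int_{a_-}^{a_+T}s^{-d/2}\,ds\le C\Gamma. \tag{8}
$$

**Step 2: lower bounds.** Choose $C_0$ so that the events $G_t=\{\|p_{1,t}-z_{t-2}\|\le C_0\}$, $t\ge2$, have probability at least $1/2$.

Each position $p_{1,t}$ has a uniformly bounded density given $\mathcal F_{t-1}$, and $v_{1,t}=(p_{1,t}-p_{1,t-1})/h$. Hence $q_{1,t}$ has a uniformly bounded density given $\mathcal F_{t-2}$. Writing $x^p$ for the position part of $x$, we obtain for $t\ge j+3$

$$
\mathbb E\big[\mathbf 1_{G_t}\varphi_m(q_{1,t}-q_{1,j})\mid\mathcal F_j\big]\le C\int\varphi_m(x-q_{1,j})\,\mathrm P(\|z_{t-2}-x^p\|\le C_0\mid\mathcal F_j)\,dx .
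$$

Take $m=\Gamma^\theta$ and put $V_t=m+\sum_{j<t}\varphi_m(q_{1,t}-q_{1,j})$. Use (8) for $t\ge j+3$, and $\varphi_m\le1$ for the other terms. This gives

$$
\mathbb E\sum_{2\le t<T}\mathbf 1_{G_t}V_t\le CT(m+m^{1-1/\theta}\Gamma)\le CTm .
$$

By Lemma 3(iii) and the Cauchy–Schwarz inequality,

$$
J_T\ge c\,\mathbb E\sum_t\frac1{V_t}\ge c\,\frac{\big(\sum_t\mathrm P(G_t)\big)^2}{\mathbb E\sum_t\mathbf 1_{G_t}V_t}\ge\frac{cT}{\Gamma^\theta}.
$$

**Step 3: upper bounds.** The bound $J_T\le CT$ is immediate, so let $d=2$. Let $Z$ be the number of unit squares visited by $p_{i,t}$, $t<T$.

By the eighth moment bound, $\max_{t<T}\Delta_t\le T^{1/4}$ with probability at least $1-C/T$. On this event, the visited squares lie within distance $CT^{1/4}$ of $B([0,a_+T])$. The unit neighborhood of a planar Brownian path of duration $s$ has expected area $(2\pi+o(1))s/\log s$ as $s\to\infty$ [20]. Brownian scaling and the trivial bound $Z\le T$ now give $\mathbb EZ\le CT/\log T$.

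Apply (7) with $W(Q)=(1+\|v_Q\|)^M$, where $v_Q$ is the velocity part of the center of $Q$ and $M\gamma/\theta>D$. If $D=d$, set $v_Q=0$. The first sum in (7) has expectation at most $CT$, and the second is at most $CZ$. Hölder's inequality gives

$$
\mathbb EH_i\le CT^\gamma(T/\log T)^\theta=CT/(\log T)^\theta ,
$$

and Lemma 4(ii) applies. $\square$

**Remark 1.** The loss is visible in the motion itself. Under this law,

$$
\mathbb E\|\bar v_{t+1}\|^2=\beta^2\,\mathbb E\|\bar v_t\|^2+(h/n)^2\big(nd\sigma^2+\mathbb E\|r_t\|^2\big).
$$

For $d=3$, the time average of $\mathbb E\|\bar v_t\|^2$ therefore stays above its perfect-model value by a positive amount.

### 4.2 A lower bound for all controllers

**Theorem 2.** Under Assumptions 1 and 2, there are $c>0$ and $T_0$ such that every controller satisfies, for $T\ge T_0$,

$$
J_T\ge cT^{1-1/\alpha}\quad\text{in setting (B)},\qquad \sup_fJ_T\ge cT^{1-1/\alpha}\quad\text{in setting (W)}.
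$$

The reason is that a controller with little regret over $m$ steps must let the formation diffuse over a volume of order $m^{d/2}$. For a suitable $m$, it cannot have learned so large a region.

*Proof:* Fix an integer $m\ge2$, and let $g$ be the first component of $f_1$.

In setting (W), we bound the supremum from below by an average over a prior of Assouad type [21]. All other components of $f$ are zero, and

$$
g(x)=a\sum_{j\in\mathbb Z^D}S_j\,\psi(x/\varepsilon-j),\qquad \varepsilon=m^{-1/(2\nu)},\quad a=c_0m^{-1/2}.
$$

The $S_j$ are independent uniform signs, which we regard as part of $f$. The function $\psi$ is smooth and compactly supported, takes values in $[0,1]$, and equals one on $[0,1)^D$. Since $a=c_0\varepsilon^\nu$, every such $g$ lies in $\mathcal C^\nu(F)$ if $c_0$ is small, uniformly in $m$. In both settings $f$ is now random.

**Step 1: the learned region is small.** Let $t_0\le T$. We claim that there are $\delta=cm^{-1/2}$ and a random set $\mathcal A\subset\mathbb R^D$, determined by $f$ and $\mathcal F_{t_0}$, such that

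$$
\mathbb E\operatorname{vol}(\mathcal A)\le CTm^{-1/\theta} \tag{9}
$$

and, for all $x\in\mathbb R^D$ and $b\in\mathbb R$,

$$
\mathrm P(|g(x)-b|\ge\delta\mid\mathcal F_{t_0})\ge\tfrac14\,\mathrm P(x\notin\mathcal A\mid\mathcal F_{t_0}). \tag{10}
$$

In setting (B), let $\mathcal A=\{x:\sum_{t<t_0}\varphi_m(x-q_{1,t})>m\}$. Markov's inequality gives (9). Outside $\mathcal A$, Lemmas 3(iii) and 4(i) show that the posterior of $g(x)$ is Gaussian with standard deviation at least $\delta$. This gives (10).

In setting (W), write $\psi_{j,t}=a\psi(q_{1,t}/\varepsilon-j)$ and $I_j=\sigma^{-2}\sum_{t<t_0}\psi_{j,t}^2$. Given $\mathcal F_{t_0}$ and all other signs, the log odds of $S_j=1$ are

$$
O_j=2S_jI_j+2\sigma^{-2}\sum_{t<t_0}\psi_{j,t}\,w_t',
$$

where $w_t'$ is the noise in the observed component. The last term is a martingale with second moment $4\mathbb EI_j$. The Markov and Chebyshev inequalities yield $\mathrm P(|O_j|>1)\le20\,\mathbb EI_j$.

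Let $\mathcal A$ be the union of the cubes $\varepsilon(j+[0,1)^D)$ with $|O_j|>1$. Bounded overlap gives $\sum_jI_j\le CT/m$. Hence $\mathbb E\operatorname{vol}(\mathcal A)\le C\varepsilon^DT/m$, which is (9).

Suppose that $x$ lies in the $j$th cube and $|O_j|\le1$. Given the history and the other signs, $g(x)$ takes two values at distance $2a$, each with probability at least $1/(1+\mathrm e)>1/4$. This proves (10) with $\delta=a$.

**Step 2: every block has a positive cost.** Consider the block $t_0\le t<t_0+2m$, and let $J'$ be its contribution to the regret. Let $\mathrm P$ be the joint law of $f$, the seed and the states up to time $t_0+2m$. Let $\mathrm P^0$ be the corresponding law when the states after $t_0$ are generated by the perfect-model law instead.

The chain rule for relative entropy and Pinsker's inequality give

$$
\mathrm{KL}(\mathrm P\,\|\,\mathrm P^0)=\frac{J'}{2\sigma^2},\qquad \sup_E|\mathrm P(E)-\mathrm P^0(E)|\le\frac{\sqrt{J'}}{2\sigma}. \tag{11}
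$$

The compensation $\hat f_t$ of the given controller is a function of the seed and the states. We may therefore evaluate it, and $\rho_t=f(q_t)-\hat f_t$, under $\mathrm P^0$ as well.

Under $\mathrm P^0$, the states after $t_0$ are conditionally independent of $f$ given $\mathcal F_{t_0}$. We may thus substitute $q_{1,t}$ and the first component of $\hat f_{1,t}$ for $x$ and $b$ in (10). For $t$ in the second half of the block, Lemma 2(ii) and (9) give

$$
\mathrm P^0(\|\rho_t\|\ge\delta)\ge\tfrac14\big(1-\mathrm P^0(q_{1,t}\in\mathcal A)\big)\ge\tfrac14\big(1-CTm^{-1/\theta-d/2}\big).
$$

Choose $m=\lceil C_1T^{1/\alpha}\rceil$ with $C_1$ so large that the right-hand side is at least $1/8$. If $J'<\sigma^2/64$, then (11) gives $\mathrm P(\|\rho_t\|\ge\delta)\ge1/16$ for these $m$ times. In either case,

$$
J'\ge\min\{\sigma^2/64,\ m\delta^2/16\}\ge c .
$$

There are $\lfloor T/(2m)\rfloor$ disjoint blocks before time $T$. Since $\alpha>1$, the theorem follows. $\square$

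### 4.3 A decentralized law of optimal order

Place the origin at the initial position of agent 1. For a gain $\chi\ge1$, define a length $L_t$ and a tether force $b_t:\mathbb R^d\to\mathbb R^d$ by

$$
L_t=\chi(1+t)^{1/(2\alpha)},\qquad [b_t(x)]_j=\chi\,\frac{\sinh(x_j/L_t)}{L_t+\cosh(x_j/L_t)} .
$$

Near the origin this is a weak spring, and far away each component saturates at $\pm\chi$. The control law is

$$
u_{i,t}=-\kappa v_{i,t}-\nabla_iU(p_t)-\mu_{i,t}-\mathbf 1_{\{i=1\}}\,b_t(p_{1,t}). \tag{12}
$$

Each agent uses only its own state, its own data and the relative positions of its neighbors.

**Theorem 3.** Under Assumptions 1 and 2, there is $\chi_0$ such that, for every $\chi\ge\chi_0$, the law (12) satisfies

$$
J_T\le C_\chi T^{1-1/\alpha}\qquad\text{for all }T\ge1 .
$$

This holds in setting (B), and uniformly in $f$ in setting (W). By Theorem 2, both the optimal Bayes regret and the minimax regret are therefore of order $T^{1-1/\alpha}$.

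*Proof:* In this proof $C$ is independent of $\chi$, whereas $C_\chi$ may depend on it. Put

$$
\Sigma=T^{1-1/\alpha},\qquad \mathcal R=\mathbb E\sum_{t<T}\|r_t\|^2 .
$$

Lemma 4(ii) and $H_i\le T$ show that $\mathcal R<\infty$. Since $\|b_t\|\le\chi\sqrt d$, (6) gives $\Delta_t\le X_t+Y_t$ with

$$
X_t=C\chi+C\sum_{j<t}\lambda^{t-j}\|w_j\|,\qquad Y_t=C\sum_{j<t}\lambda^{t-j}\|r_j\| .
$$

Every moment of $X_t$ is bounded uniformly in $t$, and $\mathbb E\sum_{t<T}Y_t^2\le C\mathcal R$.

**Step 1: the model error bounds the tether effort.** For $\phi(s)=\sinh s/(L+\cosh s)$, differentiation gives

$$
0\le\phi'(s)=\frac{L\cosh s+1}{(L+\cosh s)^2}\le\min\{1,\ |\phi(s)|+1/L\},\qquad |\phi''|\le3 .
$$

Hence $b_t$ has Lipschitz constant $\chi/L_t\le1$, and

$$
\|\nabla b_t(x)\|\le\|b_t(x)\|/L_t+\chi/L_t^2,\qquad \|\nabla^2b_t\|\le3\chi/L_t^2 .
$$

In particular,

$$
\|b_t(p_{i,t})-b_t(z_t)\|\le\chi X_t/L_t+Y_t. \tag{13}
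$$

Define $\Psi_t\ge0$ by $\nabla\Psi_t=b_t$ and $\Psi_t(0)=0$. Each $|[b_t(x)]_j|$ is nonincreasing in $t$, so $\Psi_{t+1}\le\Psi_t$.

Split the step of $z_t$ into

$$
z'=z_t+\eta\Big(\sum_iw_{i,t}-b_t(p_{1,t})\Big),\qquad z_{t+1}=z'+\eta\sum_ir_{i,t}.
$$

Let $\mathbb E_t$ denote expectation given $f$ and $\mathcal F_t$. The first three conditional moments of $\|z'-z_t\|$ are at most $C_\chi$. Taylor's theorem gives

$$
\begin{aligned}
\mathbb E_t\Psi_t(z')-\Psi_t(z_t)&\le-\eta\,b_t(z_t)^\top b_t(p_{1,t})+C_\chi\big(\|b_t(z_t)\|/L_t+L_t^{-2}\big),\\
\mathbb E_t\big[\Psi_t(z_{t+1})-\Psi_t(z')\big]&\le C\big(\|b_t(z_t)\|+C_\chi/L_t\big)\|r_t\|+C\|r_t\|^2 .
\end{aligned}
$$

Add these bounds, and apply (13) and Young's inequality:

$$
\mathbb E\Psi_{t+1}(z_{t+1})-\mathbb E\Psi_t(z_t)\le-\tfrac\eta2\,\mathbb E\|b_t(z_t)\|^2+C\,\mathbb E\big(\|r_t\|^2+Y_t^2\big)+C_\chi L_t^{-2}.
$$

We have $\sum_{t<T}L_t^{-2}\le C\Sigma$. Summing over $t$ and using (13) again, we obtain for every agent $i$

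$$
\mathbb E\sum_{t<T}\|b_t(p_{i,t})\|^2\le C\mathcal R+C_\chi\Sigma. \tag{14}
$$

**Step 2: the tether effort bounds the spread of the data.** Fix $i$. Call $t<T$ exceptional if $\|b_t(p_{i,t})\|\ge\chi/2$ or $Y_t\ge\chi$. By (14), the expected number of exceptional times is at most $C\chi^{-2}\mathcal R+C_\chi\Sigma$. Deleting their inputs lowers $H_i$ by at most their number.

At every other time, each coordinate $s$ of $p_{i,t}/L_t$ satisfies $2|\sinh s|<L_t+\cosh s$. Thus $\cosh s<L_t+2$, and hence $|\sinh s|\le4L_t\|b_t(p_{i,t})\|$. Fix $M$ with $M\gamma/\theta>D$. As $\sinh$ grows faster than any power and $L_t\le L_T$, such times satisfy

$$
(1+\|p_{i,t}\|/L_T)^M\le C\big(1+L_T^2\|b_t(p_{i,t})\|^2\big),\qquad \|v_{i,t}\|\le X_t+\chi .
$$

Apply (7) to the remaining inputs with

$$
W(Q)=(1+\|p_Q\|/L_T+\|v_Q\|)^M,
$$

where $(p_Q,v_Q)$ is the center of $Q$, and $v_Q=0$ if $D=d$. The second sum in (7) is at most $CL_T^d$. By (14) and $T\le L_T^2\Sigma$, the first has expectation at most $C_\chi L_T^2(\Sigma+\mathcal R)$.

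Since $2\gamma+d\theta=2\theta(\alpha-1)$, we have $L_T^{2\gamma+d\theta}\le C_\chi\Sigma^\theta$. Jensen's inequality therefore gives

$$
\mathbb EH_i\le C\chi^{-2}\mathcal R+C_\chi\Sigma+C_\chi\Sigma^\theta(\Sigma+\mathcal R)^{1-\theta}.
$$

**Step 3: closing the loop.** By Lemma 4(ii), the same inequality holds with $\mathcal R$ on the left, after changing the constants. Choose $\chi_0$ so that $C\chi_0^{-2}\le1/2$. Since $\theta>0$ and $\mathcal R<\infty$, Young's inequality yields $\mathcal R\le C_\chi\Sigma$. Finally, by (14),

$$
J_T\le2\mathcal R+2\,\mathbb E\sum_{t<T}\|b_t(p_{1,t})\|^2\le C_\chi\Sigma .\qquad\square
$$

**Remark 2.** In setting (B), the posterior mean minimizes the conditional expectation of $\|\rho_t\|^2$ at every step. The deliberately biased compensation in (12) is nevertheless better by a power of $T$, because it changes where later predictions are needed. This is a dual-control effect in the sense of Feldbaum [22], and here it favors less exploration.

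**Remark 3.** The Bayesian results extend to the squared exponential kernel used in [1]. Lemma 3(i) needs only the upper bound on $\hat k$, so the upper bounds of Theorems 1 and 3 hold for every finite $\nu$. Lemma 3(iii) holds with $\theta=1$, by taking $g=k(\cdot,0)/k(0,0)$. Hence the lower bounds hold with $\theta=1$. The optimal Bayes regret is thus $T^{d/(d+2)+o(1)}$, with the exponent of [12]. The posterior-mean law has regret $T/(\log T)^{1+o(1)}$ for $d=2$ and of order $T$ for $d=3$.

## 5 Examples

Consider the four-agent square of [1], with $d=2$ and $D=4$, and a tetrahedron, with $d=3$ and $D=6$. In both cases the unknown forces depend on position and velocity. The table lists the orders of $J_T/T$ in setting (B). Its entries follow from the results above and are not simulation data.

| Formation | Kernel | Posterior mean | Optimal |
|---|---|---|---|
| Square | Matérn, $\nu=5/2$ | $(\log T)^{-5/9}$ | $T^{-5/14}$ |
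| Tetrahedron | Matérn, $\nu=5/2$ | $1$ | $T^{-10/37}$ |
| Square | Squared exponential | $(\log T)^{-1+o(1)}$ | $T^{-1/2+o(1)}$ |
| Tetrahedron | Squared exponential | $1$ | $T^{-2/5+o(1)}$ |

If the inputs stayed in a compact set at no cost, Lemma 4 would give $T^{-5/9}$ and $T^{-5/11}$ in the first two rows. By Theorem 2, no controller achieves these rates. The tether lengths that attain the optimal orders grow like $t^{5/28}$ and $t^{5/37}$, while an untethered formation spreads like $t^{1/2}$.

## Conclusion

For the noisy discrete-time formation (4) under Assumptions 1 and 2, the optimal regret is of order $T^{1-1/\alpha}$, and a decentralized law attains it. Freedom of translation adds $d/2$ to the exponent $\alpha$. Under the GP prior, the average regret of posterior-mean compensation vanishes only logarithmically in the plane and does not vanish in space.

These results concern expected cost and do not guarantee collision avoidance. The worst-case regret of the posterior-mean law, adaptation to unknown smoothness and the noise-free case are not settled here.
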